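\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}

\title{A Sensing Threshold for Boundary Stabilization of the Kuramoto--Sivashinsky Equation with a Drifting Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how much sensing is needed to stabilize the nonlinear Kuramoto--Sivashinsky (KS) equation from the boundary. The destabilizing coefficient is an unknown function of space and time, within a small distance $\eps$ of a known constant $\lambda_0\ge 40$, and the sensing times form an arbitrary closed set. Let $\Lambda=\log(1/\eps)$, and let $D$ be the lower density of the times within $\Lambda^{-3}$ of a sensing time. The threshold for decay at rate $\gamma$ is $D\Lambda^4\asymp\lambda_0^2+\gamma$. Below it, every causal controller, adaptive or not, fails from every non-affine initial state for some smooth, slowly varying coefficient. Above it, an explicit linear sampled-data controller acting at one end gives local exponential stability, using measurements on subintervals that may move. With four boundary inputs, one full measurement and a known schedule, the stabilization is global. In particular, even under full sensing, the tolerable drift is exponentially small in $\sqrt{\lambda_0}$.
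\end{abstract}

\section{Introduction}

Switching a sensor off saves energy and bandwidth, but an unstable plant keeps evolving in the meantime. An exact model can fill the gap by prediction. With an inexact model, one expects a trade-off between the accuracy of the model, the strength of the instability and the amount of sensing. We identify this trade-off for the KS equation
\begin{equation}\label{KS}
u_t+uu_x+\lambda(x,t)u_{xx}+u_{xxxx}=0,\qquad x\in(0,1),
\end{equation}
controlled through its boundary values.

Liu and Krsti\'c \cite{LK} stabilized \eqref{KS} globally for constant $\lambda<4\pi^2$; see \cite{Kob} for an adaptive design. For large $\lambda$, the boundary controllers of \cite{CL,Lh,BKS} and the in-domain controller of \cite{CHL} are local, and they use a known, time-independent coefficient. Intermittent sensing was brought to this problem by Maghenem, Prieur and Witrant \cite{MPW}, and was combined with adaptation by Belhadjoudja, Maghenem, Witrant and Prieur \cite{ACC,source}. In \cite{source}, which is our starting point, the two sides of a pinned interior point are observed in turn, and a gain is raised until it dominates the unknown coefficient $\lambda(x)$. The resulting estimates hold along closed-loop solutions whose existence is assumed. They impose no relation between the sensing times and the size of the uncertainty. Several subregions, packet losses and scanning sensors are left open there.

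Here we let the unknown coefficient drift in time, with $|\lambda-\lambda_0|\le\eps$, and show that such a relation becomes unavoidable. For $\lambda_0\ge40$ and $\eps$ small, the condition for decay at rate $\gamma$ is
\begin{equation}\label{law}
D\,\log^4(1/\eps)\ \gtrsim\ \lambda_0^2+\gamma ,
\end{equation}
where $D\in[0,1]$ is the effective duty cycle defined in \eqref{D}. Theorem~\ref{thm:no} proves necessity for all causal controllers, with no bound on the inputs. Theorem~\ref{thm:yes} proves sufficiency with a larger constant: locally from measurements on moving subintervals, and globally with four inputs, one full measurement and a known schedule. One can read \eqref{law} as follows. A measurement buys a contraction by a power of $\eps$, and only about $\log^3(1/\eps)$ measurements per unit time are of any use. The second restriction comes from the distance between the actuators and the uncertainty, and it persists under continuous sensing.

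In finite dimension, limits of this kind are the subject of the feedback capability theory of Xie and Guo \cite{XG} and of data-rate theorems \cite{NE,OI}. For parabolic equations, Karafyllis and Krstic \cite{KK} showed that boundary feedback cannot assign arbitrarily small disturbance gains. The closest obstruction due to causality that we know of is that of Huang and Liu \cite{HL}, who disproved null controllability of a stochastic heat equation by one adapted drift control. These two works concern second-order equations and give no condition on sensing. Our proof of necessity uses exponential conjugation, as in Davies \cite{Davies}. Our controller uses a spectral inequality, as in Lebeau and Robbiano \cite{LR} and Xiang \cite{Xiang}, and its global stage is in the spirit of Coron's return method \cite{Coron}.

Section~\ref{sec:pb} states the problem and Section~\ref{sec:app} the main lemmas. Necessity and sufficiency are proved in Sections~\ref{sec:no} and~\ref{sec:yes}. Section~\ref{sec:ex} gives examples. All lemmas are proved in the Appendix.

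\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the norm of $L^2(0,1)$, $|E|$ for the Lebesgue measure of a set $E$, and $u(t)$ for $u(\cdot,t)$. A state is \emph{affine} if it has the form $x\mapsto ax+b$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$.

\section{Uncertainty, sensing and control location}\label{sec:pb}

\subsection{Drifting coefficient}

Throughout, $\lambda_0\ge40$, $\eps\in(0,1)$ and $\Lambda:=\log(1/\eps)$. Let $\cU$ be the set of measurable $\lambda$ with $|\lambda-\lambda_0|\le\eps$. For $n\ge2$, let
\[
\cU_n:=\{\lambda\in C^\infty([0,1]\times[0,\infty)):\ |\partial_x^i\partial_t^j(\lambda-\lambda_0)|\le\eps\ \text{ for } i+j\le n\}.
\]
We prove impossibility for the small class $\cU_n$ and stabilization for the large class $\cU$.

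Let $A:=-\partial_x^4-\lambda_0\partial_x^2$, with domain $H^4\cap H^2_0(0,1)$, and let $\mu_1$ be its largest eigenvalue. Then
\begin{equation}\label{mu1}
2c_1\lambda_0^2\le\mu_1<\lambda_0^2/4,\qquad c_1:=1/2500 .
\end{equation}
The upper bound follows from $\frac14\lambda_0^2\|z\|^2-\langle Az,z\rangle=\|z''+\frac12\lambda_0z\|^2$. For the lower bound, take the largest $k\in2\pi\mathbb N$ with $k^2\le0.99\lambda_0$. Then $k^2\ge0.99\lambda_0/4$, and the Rayleigh quotient of $1-\cos kx$ is $k^2(\lambda_0-k^2)/3$.

\subsection{Intermittent sensing}

A \emph{schedule} is a closed set $\cS\subset[0,\infty)$. At each $t\in\cS$, the sensor returns $u(t)$ on an interval $O_t\subset(0,1)$. At other times it returns nothing. We set
\begin{equation}\label{D}
\cS_\eps:=\{t\ge0:\dist(t,\cS)\le\Lambda^{-3}\},\qquad
D:=\liminf_{T\to\infty}\frac{|\cS_\eps\cap[0,T]|}{T}.
\end{equation}

\subsection{Control locations}

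A \emph{solution} is a function $u\in C([0,\infty);L^2(0,1))\cap L^2_{\rm loc}([0,\infty);H^2(0,1))$ that satisfies \eqref{KS} in the sense of distributions. Its \emph{inputs} are the four traces $u(0,t)$, $u_x(0,t)$, $u(1,t)$, $u_x(1,t)$. To cover all controllers at once, we describe a controller by the solutions it produces.

\begin{definition}\label{def}
A \emph{causal closed loop} from $u_0\in L^2(0,1)$ is a family of solutions $(u^\lambda)_{\lambda\in\cU_n}$, with $u^\lambda(0)=u_0$, such that whenever $\lambda=\tilde\lambda$ up to time $s$:
\begin{enumerate}[label=C\arabic*),leftmargin=*]
\item\label{C1} $u^\lambda=u^{\tilde\lambda}$ up to time $s$;
\item\label{C2} if $[s,s']\cap\cS=\emptyset$, then $u^\lambda$ and $u^{\tilde\lambda}$ have the same inputs a.e.\ on $[s,s']$.
\end{enumerate}
\end{definition}

Every deterministic controller that uses only the measurements received so far, and whose closed loop is globally well posed, defines such a family. It may be nonlinear, discontinuous, adaptive or infinite-dimensional. It may know $u_0$ and $\cS$ in advance, and it may even be told the whole past of $u$ and $\lambda$ at each sensing time.

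\section{General approach}\label{sec:app}

To show that every controller fails, we compare closed-loop solutions with each other. We add a small bump to $\lambda$ at a place where $u_{xx}\neq0$. By causality, the difference of the two solutions starts from zero, and it is driven by a source of one sign. We bound the response to this source from below, once for an arbitrary reaction of the controller and once in the absence of measurements. These bounds force a weighted supremum of $|u_{xx}|$, taken over a whole family of coefficients, to be approached only near the final time.

We first define the family. Fix $b\in C_c^\infty((0,1)^2)$ with $b\ge0$ and $\iint b=1$. A \emph{box} of width $r=2^{-j}$, $j\ge j_n$, is a set
\[
Q=(x_Q,x_Q+r)\times(t_Q,t_Q+r^4)\subset(0,1)\times(0,\infty),\qquad x_Q\in r\mathbb Z,\quad t_Q\in r^4\mathbb Z .
\]
For each family $\xi=(\xi_Q)$ of zeros and ones, let
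\[
\lambda^\xi:=\lambda_0+\sum_Q\xi_Qb_Q,\qquad
b_Q(x,t):=\eps\,2^{-j^2}\,b\Big(\frac{x-x_Q}{r},\frac{t-t_Q}{r^4}\Big).
\]
Boxes of equal width are disjoint, so the sum over $j$ converges uniformly with all its derivatives. We choose $j_n\ge1$ so that $\|b\|_{C^n}\sum_{j\ge j_n}2^{-j^2+4nj}\le1$. Then $\lambda^\xi\in\cU_n$ for every $\xi$.

The first lemma is an interior estimate. Let $\cC_r(x_0,t_0):=(x_0-r,x_0+r)\times(t_0-r^4,t_0]$.

\begin{lemma}\label{lem:reg}
Let $u$ be a solution with $\lambda\in\cU_2$. Then $u$, $u_x$ and $v:=u_{xx}$ are continuous in $(0,1)\times(0,\infty)$. Suppose that $\cC_r=\cC_r(x_0,t_0)$ lies in this set, that $r^2\lambda_0\le1$, and that $r^{5/2}\bar m\le1$, where $\bar m:=\sup_{[t_0-r^4,t_0]}\|u(t)\|$. Then, for $0<\theta\le1/2$,
\[
|v(x_0,t_0)|\le Cr^{-5/2}\bar m,\qquad
\sup_{\cC_{\theta r}}|v-v(x_0,t_0)|\le C\theta^{1/2}\sup_{\cC_r}|v| .
\]
\end{lemma}

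The next two lemmas concern the linear equation
\begin{equation}\label{lin}
w_t+w_{xxxx}+(\nu+a)w_{xx}+(qw)_x=f,\qquad w(\cdot,0)=0 .
\end{equation}
Here $\nu$ is a constant, $|a(x,t)|\le\delta$, and $\|q(t)\|_{L^2}\le\delta$. The source $f$ is bounded and of one sign, and $m:=\iint|f|$. In the first of these lemmas, no boundary condition is imposed.

\begin{lemma}\label{lem:local}
Let $\Theta$ exceed an absolute constant, and let $\delta\le\Theta^{-2}$, $0\le\nu\le1$ and $|\beta|\le1$. Let $w$ solve \eqref{lin} on $J\times[0,\Theta]$, where $J:=[-301\Theta,301\Theta]$, with $w,w_x,w_{xx}$ continuous. Suppose that $f$ is supported in $\{|x|\le10^{-3},\ t\le10^{-3}\}$. Then
\[
m\le\Theta^2\Big(e^{-\sigma_\beta\Theta}\sup_Je^{-\beta x}|w_{xx}(x,\Theta)|
+e^{-10\Theta}\sup_{J\times[0,\Theta]}e^{-\beta x}|w_{xx}|\Big),
\]
where $\sigma_\beta:=8\beta^4+2\nu\beta^2+\nu^2/4$.
\end{lemma}

\begin{lemma}\label{lem:blind}
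Let $L\ge\sqrt{\lambda_0}$ exceed an absolute constant, and let $\nu=\lambda_0$, $\delta\le L^{-250}$ and $L^{-3}\le T\le3L$. Every interval of length $L^{-2}$ in $[0.1,0.9]$ contains a point $x_1$, independent of $T,a,q,f$, with the following property. If $w\in C([0,T];L^2)\cap L^2(0,T;H^2_0(0,1))$ solves \eqref{lin}, and $f$ is supported in $\{|x-x_1|\le L^{-29},\ t\le L^{-29}\}$, then
\[
\sup_{|x-x_1|\le L^{-29}}|w_{xx}(x,T)|\ge L^{-250}e^{\mu_1T}m .
\]
\end{lemma}

\section{Results under insufficient sensing}\label{sec:no}

\begin{theorem}\label{thm:no}
There are absolute constants $c_*,B>0$ and, for each $n\ge2$, a constant $\eps_n>0$ with the following property. Let $\lambda_0\ge40$, $\eps\le\eps_n$ and $\gamma\ge0$. Consider any schedule and any causal closed loop from a non-affine initial state.
\begin{enumerate}[label=(\roman*)]
\item If $D\Lambda^4<c_*(\lambda_0^2+\gamma)$, then there is $\lambda\in\cU_n$ such that $\limsup_{t\to\infty}e^{\gamma t}\|u^\lambda(t)\|\ge\eps$.
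\item If $B\Lambda\le\sqrt{\lambda_0}$, then there is $\lambda\in\cU_n$ such that $\limsup_{t\to\infty}\|u^\lambda(t)\|\ge\lambda_0^{1/4}$, even when $\cS=[0,\infty)$.
\end{enumerate}
\end{theorem}

With $\gamma=0$, part (i) excludes mere convergence to zero, however slow and however non-uniform in $\lambda$.

Write $u^\xi$ for the closed-loop solution with coefficient $\lambda^\xi$, and $v^\xi:=u^\xi_{xx}$. A \emph{node} is a pair $(\xi,t)$ such that $u^\xi(t)$ is not affine. Let $\Xi(\xi,t)$ be the set of all $\xi'$ such that $\xi'_Q=\xi_Q$ whenever $t_Q<t$. A node $(\xi',t')$ is an \emph{extension} of $(\xi,t)$ if $t'\ge t$ and $\xi'\in\Xi(\xi,t)$. This relation is transitive, and it implies $u^{\xi'}=u^\xi$ on $[0,t]$ by \ref{C1}.

\subsection{A lower bound on the worst-case solution}

\begin{proposition}\label{prop}
There are an absolute constant $B\ge2$ and a constant $\eps_n>0$ such that the following holds for $\eps\le\eps_n$. Fix a node and move the origin of time to it. Suppose that, for some $\rho>0$,
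\begin{equation}\label{H}
\|u^\xi(t)\|\le\rho\quad\text{for every extension }(\xi,t')\text{ and every }t\in[0,t'].
\end{equation}
Let $L\ge\max\{\sqrt{\lambda_0},B\Lambda,\rho^2\}$ and $G(t):=L^4|\cE\cap[0,t]|-c_1\lambda_0^2t$, in one of the following cases:
\[
\text{(a) }\cE=[0,\infty);\qquad
\text{(b) }\cE=\emptyset,\ L=\sqrt{\lambda_0};\qquad
\text{(c) }\cE=\cS_\eps,\ L=B\Lambda,\ \rho=\eps .
\]
Then there is $\kappa>0$ such that, for every large $T$, some extension $(\xi,t')$ and some $s$ with $T-3L\le s\le t'\le T$ satisfy $\|u^\xi(s)\|\ge\kappa e^{-G(T)}$.
\end{proposition}

\begin{proof}
There are four steps. Step~1 selects a point where a weighted supremum is nearly attained. Step~2 changes the coefficient near this point. Steps~3 and~4 show that the point must be close to the final time. The constant $B$ is fixed in Step~3. After that we take $\eps_n$ small, which makes $L$ as large as needed. Let $\Xi$ be the set associated with the fixed node.

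\medskip\noindent\textit{Step 1.} Let $d(x):=x(1-x)$ and
\[
\Psi(x,t):=\frac L{d(x)}-H(t),\qquad H(t):=G(t)-\frac1t,\qquad
\omega(x,t):=\frac L{d(x)^2}+\frac1{\sqrt t}\ \ge\ 16L .
\]
We have $|G'|\le L^4$, $\omega^{-1}\le d^2/L$ and $\omega^{-4}\le\min\{t^2,t/2\}$. Hence $\cC_{1/\omega}(x,t)$ lies in $(0,1)\times(0,\infty)$. On this cylinder, $L/d$ and $H$ differ from their values at $(x,t)$ by at most $2$ and $3$, respectively.

If $\xi\in\Xi$ and $v^\xi(x,t)\ne0$, then $(\xi,t)$ is an extension. By \eqref{H}, Lemma~\ref{lem:reg} applies with $r=1/\omega$. Since $\omega^{5/2}e^{-L/d-1/t}\le C$, we obtain
\begin{equation}\label{apriori}
e^{-\Psi(x,t)}|v^\xi(x,t)|\le Ce^{G(t)}\sup_{[t-\omega^{-4},t]}\|u^\xi\|\le C\rho e^{G(t)} .
\end{equation}
Therefore
\[
\cM(T):=\sup\{e^{-\Psi(x,t)}|v^\xi(x,t)|:\ \xi\in\Xi,\ 0<x<1,\ 0<t\le T\}
\]
is finite. It is positive, because a non-affine state stays non-affine for a short time.

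Choose $(\xi,x_0,t_0)$ at which the weighted value is at least $\cM(T)/2$. It suffices to prove that $t_0>T-2L$. Indeed, the conclusion then follows from \eqref{apriori}, from $\cM(T)\ge\cM(1)>0$, and from $|G'|\le L^4$. So assume, for a contradiction, that $t_0\le T-2L$.

Put $V:=|v^\xi(x_0,t_0)|$, $\Psi_0:=\Psi(x_0,t_0)$, $d_0:=d(x_0)$, and from now on $\omega:=\omega(x_0,t_0)$. Then
\begin{equation}\label{env}
|v^{\xi'}(x,t)|\le2Ve^{\Psi(x,t)-\Psi_0}\qquad\text{for all }\xi'\in\Xi,\ 0<t\le T .
\end{equation}
In particular, $|v^\xi|\le2e^5V$ on $\cC_{1/\omega}(x_0,t_0)$. By Lemma~\ref{lem:reg}, there is an absolute $\theta_0\in(0,10^{-3}]$ such that $v^\xi$ has one sign and $|v^\xi|\ge V/2$ on $\cC:=\cC_{\theta_0/\omega}(x_0,t_0)$.

\medskip\noindent\textit{Step 2.} Let $Q\subset\cC$ be a box of width $r$, and let $\tilde\xi\in\Xi$ be obtained from $\xi$ by changing only $\xi_Q$. By \ref{C1}, $w:=u^\xi-u^{\tilde\xi}$ vanishes at time $t_Q$. It solves
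\begin{equation}\label{diff}
w_t+w_{xxxx}+\lambda^{\tilde\xi}w_{xx}+(\bar uw)_x=f,\qquad
\bar u:=\tfrac12(u^\xi+u^{\tilde\xi}),\quad f:=\pm b_Qv^\xi .
\end{equation}
The source has one sign. By the definition of $b_Q$ and by \eqref{env},
\begin{equation}\label{mass}
\iint|f|\ge V\eps e^{-C\log^2r},\qquad |w_{xx}|\le4Ve^{\Psi-\Psi_0}\quad\text{for }t\le T .
\end{equation}
We also have
\begin{equation}\label{ubar}
\|\bar u(t)\|\le2\rho\qquad\text{for }t_Q\le t\le t_Q+1/(8\rho).
\end{equation}
To see this, let $u$ be either solution, and let $t^*$ be the supremum of the times at which it is not affine. Then $t^*\ge t_Q$, and $\|u\|\le\rho$ up to time $t^*$ by \eqref{H}. If $t^*$ is finite, $u$ is affine from then on and solves $u_t+uu_x=0$. Thus $u(t)=u(t^*)/(1+a^*(t-t^*))$, where the slope $a^*$ of $u(t^*)$ satisfies $|a^*|\le\sqrt{12}\,\rho$. This gives \eqref{ubar}.

\medskip\noindent\textit{Step 3.} For a small absolute constant $\eta>0$, fixed below, let
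\[
\Theta:=\eta\omega d_0,\qquad \tau:=\Theta\omega^{-4}.
\]
Since $\omega d_0^2\ge L$, we have $\eta\sqrt{L\omega}\le\Theta\le\omega$. Also $\tau\le\omega^{-3}\le\min\{t_0,1,1/(8\rho)\}$. In this step we reach a contradiction when at least one of the following holds:
\begin{equation}\label{alt}
d_0\le\tfrac18,\qquad t_0\le L^{-2},\qquad L^2=\lambda_0,\qquad[t_0,t_0+\tau]\subset\cE .
\end{equation}
This covers cases (a) and (b) entirely.

Choose $Q\subset\cC$ of width between $\theta_0/(8\omega)$ and $\theta_0/(4\omega)$, and put $t_1:=t_Q+\tau$. Then $\tau/2\le t_1-t_0\le\tau$ and $t_1\le T$. Use the variables $y=\omega(x-x_0)$ and $s=\omega^4(t-t_Q)$. Equation \eqref{diff} takes the form \eqref{lin}, with source $\omega^{-4}f$ and
\[
\nu=\lambda_0\omega^{-2}\le1,\qquad|a|\le\omega^{-2},\qquad\|q(s)\|_{L^2}\le2\rho\omega^{-5/2}\le\omega^{-2}\le\Theta^{-2}.
\]
The source has the support required in Lemma~\ref{lem:local}, and its mass is $m\ge V\eps e^{-C\log^2\omega}$. Let $\beta:=\Psi_x(x_0,t_0)/\omega\in[-1,1]$.

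On $|y|\le301\Theta$ we have $|x-x_0|\le301\eta d_0\le d_0/2$, and hence $|\Psi_{xx}|\le20\omega/d_0$. Taylor's formula gives
\[
\big|L/d(x)-L/d_0-\beta y\big|\le10^6\eta\Theta .
\]
Moreover, $H(t)-H(t_0)\ge-3-\Theta$ on $[t_Q,t_1]$. Lemma~\ref{lem:local} and \eqref{mass} now give
\begin{equation}\label{contra}
\eps e^{-C\log^2\omega}\le4\Theta^2e^{10^6\eta\Theta}\big(e^{-g}+e^{3-9\Theta}\big),\qquad
g:=\sigma_\beta\Theta+H(t_1)-H(t_0).
\end{equation}
From the definitions of $\sigma_\beta$ and $H$, and from $t_1\le2t_0$,
\[
g\ge\tau\Big(8\Psi_x(x_0,t_0)^4+\frac{\lambda_0^2}5+\frac1{4t_0^2}\Big)+L^4|\cE\cap[t_0,t_1]| .
\]
We compare this with $\Theta=\tau\omega^4\le8\tau(L^4d_0^{-8}+t_0^{-2})$. If $d_0\le1/8$, then $\Psi_x^4=L^4(1-4d_0)^2d_0^{-8}\ge L^4d_0^{-8}/4$. If $d_0>1/8$, then $L^4d_0^{-8}\le8^8L^4$, and each of the other three conditions in \eqref{alt} gives $g\ge\tau L^4/5$. In all cases $g\ge c_2\Theta$, with an absolute $c_2\in(0,1]$ that does not depend on $\eta$.

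Fix $\eta:=c_2/(2\cdot10^6)$ and $B:=8/(c_2\eta)$. Then \eqref{contra} yields $c_2\Theta/2\le\Lambda+C\log^2\omega$. On the other hand, $c_2\Theta/4\ge c_2\eta L/4\ge2\Lambda$, and $c_2\Theta/4\ge c\sqrt\omega>C\log^2\omega$ for $\eps_n$ small. This is a contradiction.

\medskip\noindent\textit{Step 4.} It remains to treat case (c) when all the conditions in \eqref{alt} fail. Then $0.14<x_0<0.86$ and $16L\le\omega\le65L$. Some point of $[t_0,t_0+\tau]$ lies outside $\cS_\eps$, so $\dist(t_0,\cS)\ge0.9\Lambda^{-3}$. Let $t_\cS\in(t_0,\infty]$ be the next sensing time, and put
\[
t_1:=\min\Big\{t_0+\frac L{c_1\lambda_0^2},\ t_\cS-\frac{\Lambda^{-3}}2\Big\}.
\]
Then $L^{-3}\le t_1-t_0\le2L$, so $t_1\le T$. There is no sensing time in $[t_0-\omega^{-4},t_1]$. By \eqref{mu1},
\begin{equation}\label{gain}
\mu_1(t_1-t_0)+H(t_1)-H(t_0)\ge c_1\lambda_0^2(t_1-t_0)+L^4|\cS_\eps\cap[t_0,t_1]|\ge L .
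\end{equation}
The last inequality is clear if the first term realizes the minimum defining $t_1$. Otherwise it follows from $[t_1-L^{-3},t_1]\subset\cS_\eps$.

Let $x_1\in[x_0,x_0+L^{-2}]$ be given by Lemma~\ref{lem:blind}. Choose a box $Q\subset\cC_{L^{-29}}(x_1,t_0)\subset\cC$ of width between $L^{-29}/8$ and $L^{-29}/4$. By \ref{C2}, $w\in L^2(t_Q,t_1;H^2_0)$. Since $L=B\log(1/\eps)$, we have $2\eps\le L^{-250}$ and $3L\le1/(8\eps)$ for $\eps_n$ small. In view of \eqref{ubar}, Lemma~\ref{lem:blind} applies to \eqref{diff} on $[t_Q,t_1]$. With \eqref{mass}, it gives
\[
L^{-250}e^{\mu_1(t_1-t_0)}\,V\eps e^{-C\log^2L}\le4Ve^{2-H(t_1)+H(t_0)} .
\]
By \eqref{gain}, $L\le\Lambda+C\log^2L$. Since $L\ge2\Lambda$, this is impossible for $\eps_n$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:no}}

We build the coefficient from a chain of nodes $(\xi_k,t_k)$, each an extension of the previous one. Such a chain has a limit $\xi$: set $\xi_Q:=(\xi_k)_Q$ if $t_Q<t_k$ for some $k$, and $\xi_Q:=0$ otherwise. By \ref{C1}, $u^\xi=u^{\xi_k}$ on $[0,t_k]$ for every $k$.

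\medskip\noindent\textit{Step 1: every node $(\xi,t)$ has an extension at a time $t'\ge t+1$.} Suppose not. Then no extension of $(\xi,t)$ satisfies \eqref{H}, whatever $\rho$ is, since case (a) of Proposition~\ref{prop} would give extensions at arbitrarily late times. We can thus build a chain with $t_k<t+1$ and $\sup_{[0,t_k]}\|u^{\xi_k}\|\ge k$. The solution associated with its limit is unbounded on $[0,t+1]$, which contradicts its continuity.

\medskip\noindent\textit{Step 2: proof of (ii).} Case (b) of Proposition~\ref{prop} is available with $\rho=\lambda_0^{1/4}$. Since $G(T)\to-\infty$, its conclusion contradicts \eqref{H}. Hence \eqref{H} fails at every node. In other words, every node $(\xi,t)$ has an extension $(\xi',t')$ such that $\|u^{\xi'}(s)\|>\lambda_0^{1/4}$ for some $s\in[t,t']$. Start at time $0$, where the state is not affine, and alternate such extensions with those of Step~1. The limit of this chain proves (ii).

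\medskip\noindent\textit{Step 3: proof of (i).} Let $c_*:=c_1B^{-4}$. By (ii), we may assume $\sqrt{\lambda_0}\le B\Lambda$. Fix a node, move the origin of time to it, and suppose that $\|u^\xi(s)\|\le\eps e^{-\gamma s}$ on $[0,t']$ for every extension $(\xi,t')$. Case (c) of Proposition~\ref{prop} gives $\kappa e^{-G(T)}\le\eps e^{-\gamma(T-3L)}$ for all large $T$. Since $D$ is invariant under time shifts,
\[
B^4\Lambda^4D-c_1\lambda_0^2=\liminf_{T\to\infty}G(T)/T\ge\gamma ,
\]
contrary to the hypothesis. So, in the original time, every node $(\xi,t)$ has an extension $(\xi',t')$ such that $e^{\gamma s}\|u^{\xi'}(s)\|>\eps$ for some $s\in[t,t']$. We conclude as in Step~2. \qed

\begin{remark}
The full-sensing design of \cite{source} rests on the inequality $\frac d{dt}\|u\|^2\le(\theta-\hat\theta)\|u\|^2$, where $\hat\theta$ is a gain and $\theta$ depends only on bounds for $\lambda$ and $\lambda_x$. Its derivation applies equally to time-dependent coefficients. By Theorem~\ref{thm:no}(ii), for large $\lambda_0$ no causal closed loop from a non-affine state satisfies this inequality, with $\hat\theta>\theta$, for all $\lambda\in\cU_n$. For drifting coefficients, the existence of closed-loop solutions therefore cannot be taken for granted. Theorem~\ref{thm:no} makes no claim about the time-independent coefficients studied in \cite{source}.
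\end{remark}

\section{Results under sufficient sensing}\label{sec:yes}

In this section $|O_t|\ge\ell>0$ for all $t\in\cS$. Let $A'$ be the operator $-\partial_x^4-\lambda_0\partial_x^2$ with domain $H^4\cap H^2_0(-1,1)$. For $N\ge\sqrt{\lambda_0}$, let $\cH$ and $\cH'$ be the spans of the eigenfunctions of $A$ and $A'$ whose eigenvalues are at least $-N^4$.

\begin{lemma}\label{lem:spec}
There is $C$, depending only on $\ell$, such that $\|p\|\le e^{CN}\|p\|_{L^2(O_t)}$ for $p\in\cH$, and $\|p\|_{L^2(-1,1)}\le e^{CN}\|p\|_{L^2(-1,0)}$ for $p\in\cH'$.
\end{lemma}

By this lemma, the two finite-dimensional linear problems in the following algorithm have unique solutions.

\begin{algorithm}\label{alg}
Given $K\ge1$, let $N:=\Lambda/K$ and $h:=\Lambda/N^4=K^4\Lambda^{-3}$.
\begin{enumerate}[label=R\arabic*),leftmargin=*]
\item Sample at $t_1:=\min(\cS\cap[h,\infty))$ and $t_{k+1}:=\min(\cS\cap[t_k+2h,\infty))$.
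\item At time $t_k$, let $\hat u\in\cH$ minimize $\|\hat u-u(t_k)\|_{L^2(O_{t_k})}$.
\item Let $y_0:=\hat u$ on $(0,1)$ and $y_0:=p$ on $(-1,0)$, where $p\in\cH'$ is chosen so that $y_0\perp\cH'$. On $(t_k,t_k+h)$, let $y(t):=e^{(t-t_k)A'}y_0$ and apply $u(0,t)=y(0,t)$, $u_x(0,t)=y_x(0,t)$.
\item At all other times these two inputs are zero. The inputs at $x=1$ are always zero.
\end{enumerate}
\end{algorithm}

Large states are handled by the next lemma. It relies on the affine solutions $(x-x_*)/(t-t_*)$, which satisfy \eqref{KS} for every $\lambda$.

\begin{lemma}\label{lem:flush}
Let $R>0$ and $\delta\in(0,1)$. For every large enough $T$, there are four bounded open-loop inputs on $[0,T]$ such that $\|u(T)\|\le\delta$ for all $\lambda\in\cU$ and all $\|u(0)\|\le R$. These solutions exist, are unique, and are uniformly bounded in $L^2(0,1)$ on $[0,T]$.
\end{lemma}

\begin{theorem}\label{thm:yes}
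There are $K$ and $C_*$, depending only on $\ell$, with the following property. Let $\lambda_0\ge40$, $\gamma>0$ and $D\Lambda^4\ge C_*(\lambda_0^2+\gamma)$.
\begin{enumerate}[label=(\roman*)]
\item Under Algorithm~\ref{alg}, there is a unique solution for each $\lambda\in\cU$ and $u_0\in L^2(0,1)$. There is $M$, independent of $\lambda$ and $u_0$, such that $\|u(t)\|\le Me^{-\gamma t}\|u_0\|$ for all $t\ge0$ whenever $\|u_0\|\le\eps/M$.
\item Suppose also that $\cS$ is known in advance and that $O_{t_1}=(0,1)$. Then there are a causal controller using the four inputs and a function $\Phi\in\mathcal K$ such that, for all $\lambda\in\cU$ and all $u_0\in L^2(0,1)$, the closed loop has a unique solution and $\|u(t)\|\le\Phi(\|u_0\|)e^{-\gamma t}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~1 compares $u$ with a solution of the nominal linear equation. Step~2 treats one sample, Step~3 counts the samples, and Step~4 treats large states. Here $C$ may depend on $\ell$ but not on $K$. We take $C_*:=9K^6$. Since $D\le1$, the hypothesis gives
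\[
\lambda_0\le N^2,\qquad\lambda_0^2h\le N,\qquad\Lambda^{-3}\le h\le1 .
\]
Note also that $e^{-N^4h}=\eps$, and that $\cS$ is unbounded because $D>0$.

\medskip\noindent\textit{Step 1.} Let $y$ be a trajectory of $e^{tA}$ or of $e^{tA'}$ on $[0,h]$. In the $L^2$ norm of its own interval, $\frac d{dt}\|y\|_{L^2}^2+\|y_{xx}\|_{L^2}^2\le\lambda_0^2\|y\|_{L^2}^2$. Hence
\[
Y:=\sup_{[0,h]}\|y\|+\|y\|_{L^2(0,h;H^2)}\le Ce^N\|y(0)\|_{L^2}.
\]
If $u$ has the same inputs as $y$, then $z:=u-y$ takes values in $H^2_0(0,1)$ and solves
\[
z_t+z_{xxxx}+\lambda z_{xx}+zz_x+(yz)_x=-(\lambda-\lambda_0)y_{xx}-yy_x .
\]
Multiplying by $z$ and using $|\lambda|\le2\lambda_0$, we find
\[
\tfrac d{dt}\|z\|\le\big(\lambda_0^2+\tfrac12\|y_x\|_\infty\big)\|z\|+\eps\|y_{xx}\|+\|y\|\,\|y_x\|_\infty .
\]
Keeping part of the dissipation also bounds $z$ in $L^2(0,h;H^2_0)$, so Galerkin's method gives existence for all data. The same estimate for a difference of solutions gives uniqueness. Taking $y=0$ shows that $\|u\|$ grows at most at rate $\lambda_0^2$ under zero inputs. When $Y\le1$, we obtain
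\begin{equation}\label{comp}
\sup_{[0,h]}\|z\|\le Ce^N\big(\|z(0)\|+\eps Y+Y^2\big).
\end{equation}

\medskip\noindent\textit{Step 2.} Call $[t_k-h,t_k+h]$ the $k$-th \emph{cycle}. Cycles have disjoint interiors, and the inputs vanish on the first half of each. Suppose that $m:=\|u(t_k-h)\|\le\eps$. In both uses of \eqref{comp} below we have $Y\le e^{CN}m$, which is at most $1$ once $K\ge C$.

Let $\Pi$ be the orthogonal projection onto $\cH$. On the first half of the cycle, compare $u$ with the trajectory $y$ of $e^{tA}$ that has the same initial state. Since $\|(I-\Pi)y(t_k)\|\le\eps m$, estimate \eqref{comp} gives $\|(I-\Pi)u(t_k)\|\le e^{CN}\eps m$. In $L^2(O_{t_k})$, the function $\hat u-\Pi u(t_k)$ is an orthogonal projection of $(I-\Pi)u(t_k)$. By Lemma~\ref{lem:spec},
\[
\|\hat u-u(t_k)\|\le e^{CN}\eps m,\qquad\|\hat u\|\le e^{CN}m .
\]
Next, $y_0\perp p$ gives $\|p\|^2_{L^2(-1,0)}=-\int_0^1\hat up$. By Lemma~\ref{lem:spec} again, $\|y_0\|_{L^2(-1,1)}\le e^{CN}m$. Since $y_0\perp\cH'$, the trajectory in R3 satisfies $\|y(t_k+h)\|\le e^{CN}\eps m$. Applying \eqref{comp} on the second half, we get $\|u(t_k+h)\|\le e^{CN}\eps m$, and $\|u\|\le e^{CN}m$ on the whole cycle. We fix $K\ge2C$, with $C\ge1$ the largest constant above. Then
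\begin{equation}\label{cycle}
\|u(t_k+h)\|\le\eps^{1/2}m,\qquad\|u\|\le\eps^{-1/2}m\ \text{ on the cycle.}
\end{equation}

\medskip\noindent\textit{Step 3.} Let $Z(t)$ be the number of cycles completed by time $t$, and $F(t):=\frac\Lambda2Z(t)-(\lambda_0^2+\gamma)t$. By R1, the set $\cS_\eps$ is covered by $[0,2h]$ and the intervals $[t_k-h,t_k+3h]$. Hence $|\cS_\eps\cap[0,t]|\le4h(Z(t)+2)$, and
\[
\liminf_{t\to\infty}\frac{F(t)}t\ge\frac{D\Lambda^4}{8K^4}-(\lambda_0^2+\gamma)>0 .
\]
Let $s$ be either $0$ or the end of a cycle, and run the algorithm from time $s$ on. By \eqref{cycle} and the growth bound between cycles,
\begin{equation}\label{iter}
\|u(t)\|\le\eps^{-1/2}e^{F(s)-F(t)}e^{-\gamma(t-s)}\|u(s)\|\le M_se^{-\gamma(t-s)}\|u(s)\|,
\end{equation}
where $M_s:=\eps^{-1/2}\exp(F(s)-\inf_{t\ge s}F(t))<\infty$, as long as every cycle starts with norm at most $\eps$. By induction, \eqref{iter} holds for all $t\ge s$ if $\|u(s)\|\le\eps/M_s$. Taking $s=0$ proves (i).

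\medskip\noindent\textit{Step 4.} Let $s_k:=t_k+h$. Since $F(s_k)\to\infty$, infinitely many $k$ satisfy $F(s_j)\ge F(s_k)$ for all $j\ge k$. Call these times $s_k$ \emph{good}. On $[s_j,s_{j+1})$ we have $F\ge F(s_{j+1})-\Lambda/2$, so $M_s\le1/\eps$ at every good time $s$.

The controller applies zero inputs up to $t_1$, where it measures $\|u(t_1)\|\le e^{\lambda_0^2t_1}\|u_0\|$. If $e^{\lambda_0^2h}\|u(t_1)\|\le\eps/M_{s_1}$, it keeps zero inputs up to $s_1$ and then runs Algorithm~\ref{alg}. Otherwise it applies Lemma~\ref{lem:flush}, with $R=\lceil\|u(t_1)\|\rceil$, $\delta=\eps^2$, and a duration $T=T(R)$ such that $t_1+T$ is good. It then runs Algorithm~\ref{alg}. In both cases \eqref{iter} applies from then on. Thus $\sup_te^{\gamma t}\|u(t)\|$ is bounded on bounded sets of initial states and is $O(\|u_0\|)$ near zero, uniformly in $\lambda\in\cU$. Such a quantity has a majorant of class $\mathcal K$, which proves (ii).
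\end{proof}

\section{Examples}\label{sec:ex}

\textit{Full sensing.} Here $D=1$. For large $\lambda_0$, the largest drift compatible with asymptotic stabilization lies between $e^{-C\sqrt{\lambda_0}}$ and $e^{-c\sqrt{\lambda_0}}$. For fixed $\lambda_0$ and $\eps\to0$, the best decay rate is of order $\log^4(1/\eps)$. So no drift bound $\eps>0$ allows stabilization at every rate, or in finite time.

\textit{Sampling with packet losses.} Suppose that samples are taken with period $T\ge2\Lambda^{-3}$, and that those received have lower density $p$. Then $D=2p\Lambda^{-3}/T$, and the critical value of $T/p$ is of order $\Lambda/(\lambda_0^2+\gamma)$. Algorithm~\ref{alg} does not need to know the losses in advance.

\textit{Alternating subregions.} Suppose that $(0,Y)$ and $(Y,1)$ are observed in turn, as in \cite{source}. Without a condition at $x=Y$, we have $D=1$ and $\ell=\min\{Y,1-Y\}$, whatever the switching times are. Any finite number of subregions, or a scanning window, also gives $D=1$. If instead $u=u_x=0$ is enforced at $x=Y$, measurements on $(Y,1)$ carry no new information about a drift in $(0,Y)$. Theorem~\ref{thm:no} then applies to $(0,Y)$, after the change of variables $(x,t,u,\lambda)\mapsto(x/Y,t/Y^4,Y^3u,Y^2\lambda)$. The schedule is now the closure of the set of times at which this side is observed. The pinned point thus obliges each side to meet the threshold separately.

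\section{Conclusion}

For $\lambda_0\ge40$ and a small unknown drift, boundary stabilization of the KS equation at rate $\gamma$ is governed by the single number $D\Lambda^4$. It is impossible below $c_*(\lambda_0^2+\gamma)$, and possible above $C_*(\lambda_0^2+\gamma)$ in the sense of Theorem~\ref{thm:yes}. The table lists this number for three schedules.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Schedule} & $D\Lambda^4$, with $\Lambda=\log(1/\eps)$\\
\midrule
Continuous & $\Lambda^4$\\
On for $T_1$, off for $T_2$, periodically & $\min\{\Lambda^4,\ (T_1\Lambda^4+2\Lambda)/(T_1+T_2)\}$\\
Samples with period $T\ge2\Lambda^{-3}$, fraction $p$ received & $2p\Lambda/T$\\
\bottomrule
\end{tabular}
\end{center}
Our constants $c_*$ and $C_*$ are far apart, and we have not determined the exact constant. It would also be useful to know whether the threshold can be reached with Dirichlet inputs alone, with pointwise sensors, or with a nominal coefficient that is itself unknown.

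\section*{Appendix}

\begin{lemma}[Tur\'an--Nazarov inequality \cite{Naz}]\label{lem:TN}
Let $p(x)=\sum_{k=1}^Jc_ke^{\alpha_kx}$ with $c_k,\alpha_k\in\mathbb C$. Let $I$ be an interval and $E\subset I$ a set of positive measure. Then
\[
\sup_I|p|\le e^{|I|\max_k|\operatorname{Re}\alpha_k|}\big(C|I|/|E|\big)^{J-1}\sup_E|p| .
\]
\end{lemma}

By passing to the limit, this also holds with polynomial factors, if the exponents are counted with multiplicity.

\begin{lemma}\label{lem:pert}
Let $X,Y$ be Hilbert spaces. Let $S(t):Y\to X$ and $P(t):X\to Y$ be strongly measurable, with $\|P(t)\|\le\delta$ and $\|S(t)\|\le e^{\sigma t}k(t)$, where $k(t):=M(1+t^{-3/4})$. Suppose that $\vartheta:=17M\delta(1+T)\le1/2$. For $g\in L^\infty(0,T;Y)$, the equation
\[
z(t)=\int_0^tS(t-s)\big(P(s)z(s)+g(s)\big)\,ds
\]
has a unique solution in $L^1(0,T;X)$. If $z^0$ is the solution for $P=0$, then
\[
\|z(t)\|_X\le2\mathcal I(t),\qquad\|z(t)-z^0(t)\|_X\le2\vartheta\,\mathcal I(t),\qquad
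\mathcal I(t):=\int_0^te^{\sigma(t-s)}k(t-s)\|g(s)\|_Y\,ds .
\]
\end{lemma}

\begin{proof}
On $(0,T]$ we have $k*k\le M^2(t+8t^{1/4}+8t^{-1/2})\le17M(1+T)k$. So the $j$-th term of the Neumann series is at most $\vartheta^j\mathcal I(t)$. Iterating the homogeneous equation with the same bound gives uniqueness.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:reg}}

Replacing $u$ by $r^3u(x_0+rx,t_0+r^4t)$, we may assume that $r=1$, that $\bar m\le1$, and that $\lambda,\lambda_x,\lambda_{xx}$ are bounded by $2$. The fundamental solution $\Gamma$ of $\partial_t+\partial_x^4$ satisfies $\|\partial_x^j\Gamma(t)\|_{L^p}\le Ct^{-(j+1-1/p)/4}$. Write
\[
u_t+u_{xxxx}=-(\lambda u)_{xx}+2(\lambda_xu)_x-\lambda_{xx}u-\tfrac12(u^2)_x ,
\]
multiply by a cutoff, and apply Duhamel's formula. The linear terms carry at most three derivatives of functions bounded in $L^\infty_tL^2_x$ by $C\bar m$. The quadratic terms carry at most one derivative of functions bounded in $L^\infty_tL^1_x$ by $C\bar m^2$. Since $t^{-7/8}$ and $t^{-1/2}$ are integrable, $|u|\le C\bar m$ on $\cC_{7/8}$.

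Now \eqref{KS} is a linear equation for $u$ with bounded lower-order coefficients. The interior $L^p$ estimates \cite{Sol} bound $u_t$ and $\partial_x^ju$, $j\le4$, in $L^p(\cC_{3/4})$ by $C_p\bar m$, for every $p<\infty$. By embedding, $u$, $u_x$ and $v$ are continuous and bounded by $C\bar m$ on $\cC_{3/4}$. This is the first estimate. Finally,
\[
v_t+v_{xxxx}=-(\lambda v)_{xx}-(uv)_x-2u_xv .
\]
After another cutoff, $v=\sum_{j\le3}\partial_x^j\Gamma*g_j$ on $\cC_{1/2}$, with $|g_j|\le C\sup_{\cC_1}|v|$. Such potentials are H\"older continuous of exponent $1/2$ in $x$ and $1/8$ in $t$, which gives the second estimate. Continuity on all of $(0,1)\times(0,\infty)$ follows by taking $r$ small. \qed

\subsection*{Proof of Lemma \ref{lem:local}}

Let $W:=\sup_{J\times[0,\Theta]}e^{-\beta x}|w_{xx}|$ and $J_\pm:=\pm[300\Theta,300\Theta+1]$. Fix two test functions on $J_\pm$ whose integrals against an affine function determine it. For each such $\varphi$,
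\[
\tfrac d{dt}\langle w,\varphi\rangle=-\langle w_{xx},\varphi''+(\nu+a)\varphi\rangle+\langle qw,\varphi'\rangle .
\]
Since $w(\cdot,0)=0$, we get $\sup(|w|+|w_x|)\le C\Theta\sup|w_{xx}|+C\delta\Theta\sup|w|$, with all suprema over $J_\pm\times[0,\Theta]$. The last term can be absorbed. Hence
\begin{equation}\label{edge}
e^{-\beta x}(|w|+|w_x|+|w_{xx}|)\le C\Theta W\qquad\text{on }J_\pm\times[0,\Theta].
\end{equation}
Let $\chi$ be a cutoff equal to $1$ on $|x|\le300\Theta$, whose derivatives are bounded and supported in $J_+\cup J_-$. Extend $a$ and $q$ by zero. On $\mathbb R$, the function $z:=\chi w$ solves
\[
z_t+z_{xxxx}+\nu z_{xx}=Pz+f+g_++g_-,\qquad Pz:=-az_{xx}-(qz)_x ,
\]
where $g_\pm$ is the part supported in $J_\pm$ of
\[
4(\chi'w_{xx})_x+2\chi''w_{xx}+4\chi'''w_x+\chi''''w+(\nu+a)(2\chi'w_x+\chi''w)+q\chi'w .
\]

For $|\alpha|\le2$, put $\|z\|_{j,\alpha}:=\|e^{-\alpha x}z\|_{H^j(\mathbb R)}$. After conjugation by $e^{-\alpha x}$, the operator $-\partial_x^4-\nu\partial_x^2$ has symbol $p_\alpha(\zeta)=-(i\zeta+\alpha)^4-\nu(i\zeta+\alpha)^2$, and
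\[
\operatorname{Re}p_\alpha(\zeta)=\sigma_\alpha-\big(\zeta^2-3\alpha^2-\nu/2\big)^2,\qquad0\le\sigma_\alpha\le137 .
\]
So its semigroup maps $\|\cdot\|_{-1,\alpha}$ to $\|\cdot\|_{2,\alpha}$ with norm at most $Ce^{\sigma_\alpha t}(1+t^{-3/4})$. The operator $P$ maps back with norm at most $C\delta$. Lemma~\ref{lem:pert} applies with $\vartheta\le C/\Theta$, and $z=z_f+z_++z_-$, where the three terms correspond to the three sources. The Neumann series that defines each term does not depend on $\alpha$. Also, $\|f(t)\|_{-1,\alpha}\le C\|f(t)\|_{L^1}$.

The Fourier transform of $e^{-\beta x}\partial_x^2z_f^0(\Theta)$ is
\[
(i\zeta+\beta)^2e^{\Theta p_\beta(\zeta)}\iint e^{-tp_\beta(\zeta)-(i\zeta+\beta)x}f\,dx\,dt .
\]
For $|\zeta|\le3$, the exponent in the integral has modulus at most $0.12$ on the support of $f$. Since $f$ has one sign, the integral has modulus at least $m/2$. The set where $\frac12\Theta^{-1/2}\le\zeta^2-3\beta^2-\nu/2\le\Theta^{-1/2}$ lies in $[-3,3]$ and has measure at least $c\Theta^{-1/2}$. On this set the transform has modulus at least $c\Theta^{-1/2}e^{\sigma_\beta\Theta}m$. By Plancherel's identity and Lemma~\ref{lem:pert},
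\begin{equation}\label{e1}
\|e^{-\beta x}\partial_x^2z_f(\Theta)\|_{L^2(\mathbb R)}\ge\big(c\Theta^{-3/4}-C\Theta^{-1}\big)e^{\sigma_\beta\Theta}m .
\end{equation}
Lemma~\ref{lem:pert} with $\alpha=\beta\pm1$ bounds the tails:
\begin{equation}\label{e2}
\|e^{-\beta x}\partial_x^2z_f(\Theta)\|_{L^2(|x|\ge150\Theta)}\le Ce^{(137-150)\Theta}m .
\end{equation}
By \eqref{edge}, $\|g_\pm(t)\|_{-1,\beta\pm1}\le C\Theta We^{-300\Theta}$. Lemma~\ref{lem:pert} with $\alpha=\beta\pm1$ therefore also gives
\begin{equation}\label{e3}
\|e^{-\beta x}\partial_x^2z_\pm(\Theta)\|_{L^2(|x|\le150\Theta)}\le C\Theta^2We^{(137+150-300)\Theta}.
\end{equation}
On $|x|\le150\Theta$ we have $z_f=w-z_+-z_-$. For large $\Theta$, estimates \eqref{e1}--\eqref{e3} imply
\[
c\Theta^{-3/4}e^{\sigma_\beta\Theta}m\le C\Theta^{1/2}\sup_Je^{-\beta x}|w_{xx}(x,\Theta)|+C\Theta^2e^{-13\Theta}W,
\]
and the lemma follows. \qed

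\subsection*{Proof of Lemma \ref{lem:blind}}

Let $\tilde A:=L^4-A$. Since $\lambda_0\le L^2$, we have $\langle\tilde Az,z\rangle\ge\frac12(\|z''\|^2+L^4\|z\|^2)$. Thus $\|z\|_{H^2_0}\le C\|\tilde A^{1/2}z\|$. By interpolation and duality, $\|\tilde A^{-1/4}g\|\le C\|g\|_{H^{-1}}$. The spectral theorem gives $\|\tilde A^\alpha e^{tA}\|\le C(L^{4\alpha}+t^{-\alpha})e^{\mu_1t}$ for $0\le\alpha\le4$. In particular,
\begin{equation}\label{semi}
\|e^{tA}\|_{H^{-1}\to H^2_0}\le CL^3(1+t^{-3/4})e^{\mu_1t}.
\end{equation}
Let $(\mu_k,\phi_k)$ be the normalized eigenpairs of $A$. The kernel of $A^2e^{tA}$ is
\[
\mathsf K(t,x,x')=\sum_k\mu_k^2e^{\mu_kt}\phi_k(x)\phi_k(x') .
\]
Point values of $z$ and $z'$ are bounded by $C\|\tilde A^{1/2}z\|$, and $|A|\le\tilde A$. So, for $t\ge L^{-3}/2$, the first derivatives of $\mathsf K$ in $t,x,x'$ are at most $C\|\tilde A^4e^{tA}\|\le CL^{16}e^{\mu_1t}$.

By \eqref{mu1}, $\phi_1$ is a combination of four exponentials with imaginary exponents, and $\mu_1\ge1$. Since $\sup|\phi_1|\ge1$, Lemma~\ref{lem:TN} gives a point $x_1$ in the given interval with $|\phi_1(x_1)|\ge cL^{-6}$. Every term of $\mathsf K(T,x_1,x_1)$ is nonnegative, so $\mathsf K(T,x_1,x_1)\ge cL^{-12}e^{\mu_1T}$. With $r:=L^{-29}$ and $I:=[x_1-r,x_1+r]$, the derivative bound gives
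\[
\mathsf K(T-t,x,x')\ge L^{-13}e^{\mu_1T}\qquad\text{for }x,x'\in I,\ 0\le t\le r .
\]
Let $\varphi\ge0$ be a standard bump of integral one supported in $I$. Then $A^2\varphi=\psi''$, where $\psi:=\partial_x^2(\partial_x^2+\lambda_0)^2\varphi$ is supported in $I$ and $\|\psi\|\le Cr^{-13/2}\le L^{200}$. Let $w^0$ be the solution for $a=q=0$. Since $f$ has one sign,
\[
|\langle w^0_{xx}(T),\psi\rangle|=|\langle w^0(T),A^2\varphi\rangle|\ge L^{-13}e^{\mu_1T}m .
\]
Hence $\|w^0_{xx}(T)\|_{L^2(I)}\ge L^{-213}e^{\mu_1T}m$. By \eqref{semi} and Lemma~\ref{lem:pert}, with $\vartheta\le CL^4\delta$, we have $\|w(T)-w^0(T)\|_{H^2}\le\delta L^{10}e^{\mu_1T}m$. Since $\delta\le L^{-250}$, the lemma follows. \qed

\subsection*{Proof of Lemma \ref{lem:spec}}

On either interval, the quadratic form of $\partial_x^4+\lambda_0\partial_x^2$ is at least $\frac12\|z''\|_{L^2}^2-\frac12N^4\|z\|_{L^2}^2$. By the min-max principle and comparison with hinged ends, the $k$-th eigenvalue of $A$ or $A'$ is at most $\frac12N^4-\frac12(k\pi/2)^4$. So at most $N$ eigenvalues $\mu$ satisfy $\mu\ge-N^4$. For each of them, the roots of $\alpha^4+\lambda_0\alpha^2+\mu=0$ satisfy $|\alpha|\le2N$. Thus $p$ is a sum of at most $4N$ exponentials, counted with multiplicity, with exponents bounded by $2N$.

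Let $O$ be $O_t$ or $(-1,0)$. The subset of $O$ on which $|p|^2\le2\|p\|^2_{L^2(O)}/|O|$ has measure at least $|O|/2$. Lemma~\ref{lem:TN}, applied to this subset, gives both inequalities. \qed

\subsection*{Proof of Lemma \ref{lem:flush}}

Let $X:=\delta T/4$ and $\bar\lambda:=\lambda_0+1$. In this proof, constants may depend on $\bar\lambda$. We take as inputs the boundary traces of
\[
U(x,t):=\begin{cases}\dfrac{X-x}{1-t},&0\le t<1-1/X,\\[8pt]
\dfrac{X+x}{s},\quad s:=t-1+2/X,&1-1/X\le t\le T .\end{cases}
\]
On each of the two time intervals, $U$ solves \eqref{KS}. So $w:=u-U$ takes values in $H^2_0$ and solves
\[
w_t+w_{xxxx}+\lambda w_{xx}+ww_x+(Uw)_x=0 .
\]
It satisfies
\begin{equation}\label{f1}
\tfrac d{dt}\|w\|^2\le(\bar\lambda^2/2-U_x)\|w\|^2 .
\end{equation}
This gives existence, uniqueness and a uniform bound, as in Step~1 of the proof of Theorem~\ref{thm:yes}.

Let $E:=\int_0^1(2-x)w^2$, so that $\|w\|^2\le E\le2\|w\|^2$. On the first interval, \eqref{f1} gives $\|w\|^2\le CX(R+X)^2$. At the switching time, $U$ jumps by $2Xx$. Hence, for $X\ge\max\{R,1\}$, we have $E\le C_1X^3$ at $s=1/X$, with $C_1$ depending only on $\bar\lambda$.

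On the second interval, integration by parts gives
\[
\dot E=-\int\big(U+(2-x)U_x\big)w^2-\frac23\int w^3-2\int(2-x)\big(\lambda ww_{xx}+w_{xx}^2\big).
\]
From $\|w\|_\infty\le\sqrt2\,\|w\|^{3/4}\|w_{xx}\|^{1/4}$ and Young's inequality, $\frac23\int|w|^3\le\|w_{xx}\|^2+CE^{11/7}$. Since $U\ge X/s$ and $U_x>0$,
\[
\dot E\le\Big(-\frac X{2s}+\bar\lambda^2+CE^{4/7}\Big)E .
\]
Let $1/X\le s\le s^*:=X/(8\bar\lambda^2)$. As long as $E\le2C_1X^3(sX)^{-2}$, we have $CE^{4/7}\le C'X^{5/7}/s\le X/(8s)$ for large $X$. Then $\dot E\le-XE/(4s)$, and so $E\le C_1X^3(sX)^{-X/4}$. For $X\ge8$ this improves the assumed bound, which therefore holds up to $s^*$. After $s^*$ we use \eqref{f1} and obtain
\[
\|w(T)\|^2\le C_1X^3\Big(\frac{X^2}{8\bar\lambda^2}\Big)^{-X/4}e^{2\bar\lambda^2X/\delta}.
\]
The right-hand side tends to $0$ as $T\to\infty$, while $\|U(T)\|\le(X+1)/(T-1)\to\delta/4$. Hence $\|u(T)\|\le\delta$ for all large $T$. \qed

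\begin{thebibliography}{99}

\bibitem{LK} W.-J. Liu and M. Krsti\'c. Stability enhancement by boundary control in the Kuramoto--Sivashinsky equation. \emph{Nonlinear Analysis}, 43:485--507, 2001.

\bibitem{Kob} T. Kobayashi. Adaptive stabilization of the Kuramoto--Sivashinsky equation. \emph{Internat. J. Systems Sci.}, 33:175--180, 2002.

\bibitem{CL} J.-M. Coron and Q. L\"u. Fredholm transform and local rapid stabilization for a Kuramoto--Sivashinsky equation. \emph{J. Differential Equations}, 259:3683--3729, 2015.

\bibitem{Lh} H. Lhachemi. Local output feedback stabilization of a nonlinear Kuramoto--Sivashinsky equation. \emph{IEEE Trans. Automat. Control}, 68, 2023.

\bibitem{BKS} L. Bhan, M. Krstic, and Y. Shi. Rapid Fredholm stabilization of the Kuramoto--Sivashinsky equation with unrestricted, spatially-varying anti-diffusion. arXiv:2610.08764, 2026.

\bibitem{CHL} L. Chen, Z.-J. Han, and K. Liu. Quantitative rapid observer-based feedback stabilization of the Kuramoto--Sivashinsky equation over general domain. arXiv:2612.07375, 2026.

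\bibitem{MPW} M. Maghenem, C. Prieur, and E. Witrant. Boundary control of the Kuramoto--Sivashinsky equation under intermittent data availability. \emph{Proc. American Control Conference}, 2227--2232, 2022.

\bibitem{ACC} M. C. Belhadjoudja, M. Maghenem, E. Witrant, and C. Prieur. Adaptive stabilization of the Kuramoto--Sivashinsky equation subject to intermittent sensing. \emph{Proc. American Control Conference}, 1608--1613, 2023.

\bibitem{source} M. C. Belhadjoudja, M. Maghenem, E. Witrant, and C. Prieur. Adaptive boundary control of the Kuramoto--Sivashinsky equation under intermittent sensing. arXiv:2403.18055, 2024.

\bibitem{XG} L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? \emph{IEEE Trans. Automat. Control}, 45:2203--2217, 2000.

\bibitem{NE} G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43:413--436, 2004.

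\bibitem{OI} K. Okano and H. Ishii. Stabilization of uncertain systems with finite data rates and Markovian packet losses. \emph{IEEE Trans. Control Netw. Syst.}, 1:298--307, 2014.

\bibitem{KK} I. Karafyllis and M. Krstic. Small-gain-based boundary feedback design for global exponential stabilization of 1-D semilinear parabolic PDEs. arXiv:1809.04039, 2018.

\bibitem{HL} F. Huang and Z. Liu. A counterexample to single-control null controllability of stochastic heat equations. arXiv:2611.34337, 2026.

\bibitem{Davies} E. B. Davies. Uniformly elliptic operators with measurable coefficients. \emph{J. Funct. Anal.}, 132:141--169, 1995.

\bibitem{LR} G. Lebeau and L. Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem{Xiang} S. Xiang. Quantitative rapid and finite time stabilization of the heat equation. \emph{ESAIM Control Optim. Calc. Var.}, 30:40, 2024.

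\bibitem{Coron} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.

\bibitem{Naz} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.}, 5:663--717, 1994.

\bibitem{Sol} V. A. Solonnikov. On boundary value problems for linear parabolic systems of differential equations of general form. \emph{Proc. Steklov Inst. Math.}, 83, 1965.

\end{thebibliography}
\end{document}
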